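# BAYESIAN LEARNING FOR MANY-AGENT GAMES: NASH EQUILIBRIA FROM QUASI-POLYNOMIALLY MANY EPISODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning an approximate Nash equilibrium of an unknown general-sum game with $N$ players takes $2^{\Omega(N)}$ episodes in the worst case. Bayesian reinforcement learning usually starts from a prior under which the entries of the game are independent. We show that when the state is public, this independence alone removes the exponential cost. For every prior on stochastic games with $S$ states, horizon $H$ and $A$ actions per player, an $\epsilon$-equilibrium can be learned in
$$\tilde O(S^3+SC)\cdot (NA)^{O(\log(NH/\epsilon)+\log\log A)}$$
episodes. Here $C$ is the common information of the prior, which is zero for independent entries, whatever their marginals. Two lower bounds for independent priors complete the picture. With binary actions and inverse-polynomial accuracy, $N^{\Omega(\log N/\log\log N)}$ episodes are necessary, so our exponent is nearly optimal. With polynomially many private cards, $2^{N-2}$ episodes are necessary.

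## 1 INTRODUCTION

Posterior sampling for reinforcement learning (PSRL) explores an unknown environment with the help of a prior (Osband et al., 2013). Zhou, Li & Zhu (2020) brought it to two-player zero-sum extensive games with imperfect information. They left stochastic games and games with more than two players as open directions.

Both directions meet the curse of multiagents. There are $A^N$ action profiles, and finding a Nash equilibrium (NE) can require exponentially many of them to be tried (Babichenko, 2016; Rubinstein, 2016). The usual remedies are to accept a correlated equilibrium or to assume that the game has a short description.

The hard instances behind these bounds hide a long path in the payoff table, so their entries are strongly dependent. The priors used for PSRL look very different. In the experiments of Zhou et al., each reward and each chance node has its own uniform or Dirichlet prior. A game drawn in this way has no short description, and observing one entry says nothing about any other. We ask whether such a prior, with arbitrary marginals, can hide an equilibrium.

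We prove that it cannot when the state is public. Every independent prior has an action profile near which an equilibrium lies with noticeable probability. Otherwise the Lovász local lemma would produce a game with no equilibrium. An information argument extends the resulting algorithm to every prior, at a cost nearly linear in the information that the entries share. We also prove that the quasi-polynomial rate is necessary, and that private information brings back the exponential cost.

## 2 PRELIMINARY

This section defines the learning problem and recalls two tools.

### 2.1 PROBLEM FORMULATION

There are $N\ge2$ players, each with at most $A\ge2$ actions at any decision.

**Definition 1** (Stochastic game). *There are $S$ public states, arranged in $H$ layers, with a single state $s_1$ in the first layer. At state $s$ the players simultaneously choose a profile $a$. Then a reward vector in $[0,1/H]^N$ and a state of the next layer are drawn from a law $d^*(s,a)$, called an entry of the game. Play ends after layer $H$.*

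We assume that rewards take finitely many values. Randomized rounding reduces the general case to this one.

**Definition 2** (Card game). *Chance draws a deal uniformly from a known list. The deal gives each player a card. Each player sees only its own card and chooses an action. The entries are the reward laws at the terminal histories (deal, profile).*

A card game is an extensive game with imperfect information whose information sets are the cards.

**Exploitability:** Let $u^i(\sigma|d^*)$ be the expected total reward of player $i$ when the players randomize independently according to $\sigma$. We measure the error of $\sigma$ by
$$expl(\sigma|d^*)=\sum_{i=1}^N\Big(\max_{\tilde\sigma^i}u^i(\tilde\sigma^i,\sigma^{-i}|d^*)-u^i(\sigma|d^*)\Big).$$
The game $d^*$ is drawn from a known prior $\mathbb P_0$. In each episode the learner controls all players and observes the whole trajectory. Probabilities are taken over both the game and the interaction.

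### 2.2 COMMON INFORMATION

Following Wyner (1975), define
$$C=\inf\{I(\theta;d^*):\text{ the entries of }d^*\text{ are independent given }\theta\}.$$
An *independent prior* has $C=0$. Taking $\theta=d^*$ shows that $C$ is at most the entropy of the prior. If the game consists of an unknown $k$-bit model plus independent perturbations of all entries, then $C\le k\ln2$.

### 2.3 THE LOVÁSZ LOCAL LEMMA

Consider finitely many events, each mutually independent of all but at most $D-1$ of the others. If each has probability at most $1/(eD)$, then with positive probability none occurs (Erdős & Lovász, 1975; Alon & Spencer, 2016, Corollary 5.1.2).

## 3 METHOD

We first solve a single stage game, and then apply the solver to the states of a stochastic game.

A *table* $W$ assigns a payoff vector $W(a)\in[0,1]^N$ to every profile $a$. For a mixed profile $x$, let $W^i(b,x)$ be the expected payoff of player $i$ for action $b$ against $x^{-i}$. Given numbers $q^i(b)$, we say that $x$ is *$\alpha$-well-supported* for $q$ if
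$$x^i(b)>0\quad\Longrightarrow\quad q^i(b)\ge\max_{b'}q^i(b')-\alpha .$$
For a table, this refers to $q^i(b)=W^i(b,x)$. A pure profile $c$ is a *mode* of $x$ if each $c^i$ is a most likely action of $x^i$.

Fix an accuracy $\eta\le1/10$. Let $R$ be the least positive integer with
$$\eta^22^R\ge10R\ln(NA),\qquad\text{and put}\quad D=(NA)^{6R+2}.\tag{1}$$
Then $R=O(\log(1/\eta)+\log\log(NA))$.

**Local models:** Let $a,a'$ be profiles of the players other than $i$, at Hamming distance $|a-a'|$. The *cube* $[a,a']$ consists of the $2^{|a-a'|}$ profiles that agree with $a$ or $a'$ in each coordinate. Write $W^i(b,[a,a'])$ for the average of $W^i(b,\cdot)$ over the cube. If $a,a'$ are independent draws from $x^{-i}$, a uniform point of their cube again has law $x^{-i}$. Hence
$$W^i(b,x)=\mathbb E_{a,a'}\,W^i(b,[a,a']).\tag{2}$$

Call the pair *near* $c$ if at most $|a-a'|+R$ players $j$ have $a^j=a'^j\ne c^j$. Given a reference table $\bar W$, the local model at $c$ is
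$$W_c^i(b,x)=\bar W^i(b,x)+\mathbb E_{a,a'}\Big[\mathbf 1\{\text{near }c,\ |a-a'|\le R\}\,(W-\bar W)^i(b,[a,a'])\Big].\tag{3}$$
It uses $W$ only within distance $3R+1$ of $c$. Let $E_c$ be the event that some $x$ with mode $c$ is $2\eta$-well-supported for $W_c$.

**Algorithm 1** (Stage solver). Repeat the following round.

1. Let $W(a)$ be the average of $K$ fresh payoff samples at $a$. These samples are collected only when the round first reads $W(a)$.
2. Let $\hat{\mathbb P}$ be the product, over $a$, of the posterior predictive laws of $W(a)$. Let $\bar W$ be its mean. Choose $c$ to maximize $\hat{\mathbb P}(E_c)$.
3. Read $W$ within distance $3R+1$ of $c$. If $E_c$ fails, end the round. Otherwise take an $x$ that witnesses $E_c$.
4. For each $i$ and $b$, draw $K$ profiles $a$ from $x^{-i}$. Let $q^i(b)$ be the average of the values $W^i(b,a)$.
5. If $x$ is $8\eta$-well-supported for $q$, accept and return $(x,q)$.

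A round reads at most $Q=D+NAK$ entries of $W$. The value of $K$ is fixed in Eq. (6).

**Algorithm 2** (Stochastic games). Set $\eta=\epsilon/(24NH)$ and $p=\epsilon/(6NS)$. Keep a set of *known* states, initially $\{s_1\}$, each with a stored strategy profile that reaches it. Repeat the following epoch.

1. At an unknown state $s$ of layer $h$, set $V^i(s)=(H-h+1)/H$ and choose $\sigma(s)$ arbitrarily. Set $V=0$ after layer $H$.
2. Process the known states from the last layer to the first. At $s$, run Algorithm 1 with payoff samples $r^i+V^i(s')$. To obtain a sample, repeat the stored strategy until it reaches $s$. Set $\sigma(s)=x$ and $V^i(s)=\max_bq^i(b)$.
3. Play $\sigma$ for $\lceil p^{-2}\ln(200S^2)\rceil$ episodes. If some unknown state is visited with frequency at least $2p$, declare it known and store $\sigma$ for it. Otherwise output $\sigma$.

**Theorem 1.** *Let $\epsilon\in(0,1)$, and let the prior have finite common information $C$. Each of the following holds with probability at least $0.9$.*

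*(a) If $S=H=1$, Algorithm 1 with $\eta=\epsilon/12$ returns an $\epsilon$-well-supported NE of the true game within*
$$\tilde O(1+C)\cdot(NA)^{O(\log(2/\epsilon)+\log\log(NA))}\ \text{ episodes.}$$

*(b) In general, Algorithm 2 returns Markov strategies with $expl(\sigma|d^*)\le\epsilon$ within*
$$\tilde O(S^3+SC)\cdot(NA)^{O(\log(NH/\epsilon)+\log\log A)}\ \text{ episodes.}$$

*Here $\tilde O$ hides a fixed power of $\log(S(2+C))$.*

The theorem has three consequences.

First, independent priors lower the cost from exponential to quasi-polynomial. For binary actions and a small constant $\epsilon$, well-supported equilibria need $2^{\Omega(N)}$ queries in the worst case (Babichenko, 2016). Part (a) needs $N^{O(\log\log N)}$ noisy episodes.

Second, independent variation between entries adds nothing to $C$. A bound in terms of the entropy of the prior, or the logarithm of the size of a model class, can be of order $A^N$ when $C=0$.

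Third, every prior on one-stage binary-action games that forces $2^{\Omega(N)}$ episodes at inverse-polynomial accuracy must have $C=2^{\Omega(N)}$. Strong dependence is therefore a necessary feature of the known hard instances.

### 3.1 PROOF SKETCH OF THEOREM 1

The proof rests on three lemmas, proved in Appendix A. In the first two, $W$ is any random table with independent entries and mean $\bar W$.

**Lemma 1.** *Fix $c$. With probability at least $1-0.01/D$, we have $|W^i(b,x)-W^i_c(b,x)|\le2\eta$ for all $i$, all $b$ and all $x$ with mode $c$.*

The deviation probability of a cube average falls doubly exponentially in the dimension, while the number of cubes near $c$ grows only exponentially. So only small cubes have to be observed.

**Lemma 2.** *Some $c$ satisfies $\Pr(E_c)>1/(eD)$.*

By a fixed-point theorem, at least one $E_c$ occurs for every table. Each $E_c$ is local, so the local lemma prevents all of them from being rare.

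**Lemma 3.** *Let the entries of $d^*$ be independent given $\theta$, and condition on the history before a round. Let $\alpha$ be the probability that the round accepts. Let $I$ be the mutual information between $\theta$ and the observations of the round. Then*
$$\alpha+QI\ge\frac1{8D}.\tag{4}$$

Each round therefore either has a fair chance of accepting or reveals something about $\theta$. There are at most $S^2$ acceptances, and the total information is at most $I(\theta;d^*)$. This bounds the number of rounds.

## 4 RELATED WORK

**Zero-sum games:** The bound of Zhou et al. (2020) holds for every prior and scales with the number of histories. Later frequentist methods scale with the number of information sets (Bai et al., 2022; Fiegel et al., 2023). Posterior sampling has also been analyzed in zero-sum Markov and matrix games (Xiong et al., 2022; Abe et al., 2026).

**General-sum games:** Tabular bounds for NE scale with $A^N$ (Liu et al., 2021), whereas correlated equilibria avoid this factor (Song et al., 2022). The closest positive results for NE concern games with short descriptions or small model classes (Goldberg & Roth, 2016; Foster et al., 2023). They are polynomial where they apply, but give no saving for a general independent prior. Work on random games, such as Bárány et al. (2007), treats identically distributed payoffs that are given as input.

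**Random oracles:** Fleming et al. (2026) proved that PPAD is hard relative to a random oracle. Our lower bounds rest on the same phenomenon, for which we claim no priority. Independence of the entries imposes a further constraint: each random bit may appear at only one terminal history. We give a self-contained construction that respects this constraint and is nearly tight.

**Techniques:** Our information accounting follows Russo & Van Roy (2016) and is related to correlation rounding (Raghavendra & Tan, 2012). Algorithm 2 follows R-max (Brafman & Tennenholtz, 2002) and the policy covers of Daskalakis et al. (2023). Appendix B borrows the following:

- the list-recovery argument of Yamakawa & Zhandry (2022);
- the codes of Guruswami & Rudra (2008) and the hashing of Siegel (2004);
- path embedding from Hirsch et al. (1989);
- gate and averaging gadgets from Daskalakis et al. (2009) and Chen et al. (2009).

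## 5 LOWER BOUNDS

Both results use independent priors and noiseless rewards. We use the reward range $[-1,1]$, which changes the accuracy only by a factor of two.

**Theorem 2.** *There is a polynomial $P$ with the following property. Let $N\ge2$, $A=2^\ell$ and $m=(N-1)\ell$. There is a card game with at most $P(m)$ cards and deals, and an independent prior on it, such that every learner using at most $A^{N-1}/2$ episodes reaches exploitability at most $1/P(m)$ with probability $o(1)$ as $m\to\infty$.*

For $A=2$ the tree has $2^N\mathrm{poly}(N)$ leaves, so visiting all of them is optimal up to a factor $\mathrm{poly}(N)$. If the deal were announced, the game would be a stochastic game, and Theorem 1 would solve it in $N^{O(\log N)}$ episodes.

**Theorem 3.** *There is a constant $c_0$ such that, for infinitely many $N$, the following holds. Some independent prior on one-stage games with $N$ players and binary actions requires $N^{\Omega(\log N/\log\log N)}$ episodes to reach exploitability $N^{-c_0}$ with constant probability.*

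For binary actions and sufficiently small inverse-polynomial accuracy, the worst-case costs are as follows.

| Prior | Information | Episodes |
|---|---|---|
| Arbitrary | No cards | $2^{\Theta(N)}$ (Rubinstein, 2016) |
| Independent | No cards, or a public deal | Between $N^{\Omega(\log N/\log\log N)}$ and $N^{O(\log N)}$ |
| Independent | Private cards, $\mathrm{poly}(N)$ deals | $2^N$, up to $\mathrm{poly}(N)$ factors |

## 6 CONCLUSIONS AND DISCUSSIONS

An exponential cost of learning a Nash equilibrium needs either a strongly dependent prior or private information. Without these the cost is quasi-polynomial, and it cannot be made polynomial.

The guarantees concern episodes only. The algorithm needs the correct prior, and we do not claim that it is computationally efficient. Three questions remain open: the $\log\log N$ gap in the exponent, whether Theorem 1(a) can be made polynomial for constant $\epsilon$, and the cost of card games with a constant number of deals.

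## REFERENCES

K. Abe, K. Ariu, and P.-A. Wang. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.

N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

Y. Babichenko. Query complexity of approximate Nash equilibria. *JACM*, 2016.

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.

I. Bárány, S. Vempala, and A. Vetta. Nash equilibria in random games. *Random Structures & Algorithms*, 2007.

R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *JACM*, 2009.

C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.

C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

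P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.

N. Fleming, M. Göös, Z. Guan, O. Korten, D. Mitropolsky, T. Pitassi, A. Riazanov, D. Sokolov, T. Yang, and W. Yuan. TFNP in the random oracle model. arXiv:2611.05308, 2026.

D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin. On the complexity of multi-agent decision making: from learning in games to partial monitoring. *COLT*, 2023.

P. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. *ACM TEAC*, 2016.

V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity. *IEEE Trans. Inf. Theory*, 2008.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.

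M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 2004.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

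A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

W. Xiong, H. Zhong, C. Shi, C. Shen, and T. Zhang. A self-play posterior sampling algorithm for zero-sum Markov games. *ICML*, 2022.

T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. *FOCS*, 2022.

Y. Zhou, J. Li, and J. Zhu. Posterior sampling for multi-agent reinforcement learning: solving extensive games with imperfect information. *ICLR*, 2020.

## A PROOF FOR THEOREM 1

A Hamming ball of radius $k$ contains at most $(NA)^k$ profiles. We also need one tail bound. If $c$ is a mode of $x$ and $a,a'$ are independent draws from $x^{-i}$, then
$$\Pr\big((a,a')\text{ is not near }c\big)\le2^{-R}\le\eta.\tag{5}$$
To see this, let $\xi_j=\mathbf 1\{a^j=a'^j\ne c^j\}$ and $\zeta_j=\mathbf 1\{a^j\ne a'^j\}$. Since $c^j$ is a most likely action,
$$\mathbb E\xi_j=\sum_{b\ne c^j}x^j(b)^2\le x^j(c^j)\big(1-x^j(c^j)\big)\le\tfrac12\mathbb E\zeta_j .$$
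So $\mathbb E\,2^{\xi_j-\zeta_j}=1+\mathbb E\xi_j-\frac12\mathbb E\zeta_j\le1$. Multiplying over $j$ and applying Markov's inequality gives Eq. (5).

*Proof of Lemma 1.* In a near pair at distance $k>R$, both profiles lie within distance $2k+R\le3k$ of $c$. There are at most $(NA)^{6k}$ such pairs. Each cube average involves $2^k$ independent entries. By Hoeffding's inequality and Eq. (1), it deviates from its mean by more than $\eta$ with probability at most
$$2\exp(-2\eta^22^k)\le2(NA)^{-20k}.$$
A union bound over $i$, $b$, $k$ and the pairs gives failure probability at most
$$2NA\sum_{k>R}(NA)^{-14k}\le0.01/D.$$
Outside this event, compare Eq. (2) with Eq. (3). Near pairs at distance above $R$ contribute at most $\eta$ to the difference. Pairs that are not near contribute at most $\eta$ by Eq. (5). □

*Proof of Lemma 2.* Fix an arbitrary table $W$. Define $\tilde W$ as in Eq. (3), with the condition "near $c$" removed. It does not depend on $c$ and is continuous in $x$. By Kakutani's theorem, some $x$ is $0$-well-supported for $\tilde W$. Let $c$ be a mode of $x$. Eq. (5) gives $|\tilde W^i(b,x)-W_c^i(b,x)|\le\eta$, so $E_c$ holds. Thus the events $E_c$ cover all tables.

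The event $E_c$ depends only on entries within distance $3R+1$ of $c$. It is therefore mutually independent of the events whose centers are farther than $6R+2$ from $c$. At most $D-1$ other events remain. If every $E_c$ had probability at most $1/(eD)$, the local lemma would give a table outside all of them. □

We now fix $K$ as the least positive integer such that, with $Q=D+NAK$,
$$\delta\cdot8D(S^2+QC)\le0.01,\qquad\text{where }\ \delta=4NA^Ne^{-2\eta^2K}.\tag{6}$$
Then $K=O\big(\eta^{-2}(N\log A+\log(DS(2+C)/\eta))\big)$.

*Proof of Lemma 3.* First suppose that $W$ has law $\hat{\mathbb P}$. By Lemmas 1 and 2, with probability at least $(1/e-0.01)/D$ step 3 finds an $x$ that is $6\eta$-well-supported for $W$. Given $W$, all estimates $q^i(b)$ are within $\eta$ of $W^i(b,x)$ with probability at least $1-\delta\ge0.9$, and then the round accepts. So the acceptance probability under $\hat{\mathbb P}$ is $\hat\alpha\ge1/(4D)$.

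Now let $\mathbb P$ be the true conditional law. The likelihood of the history is a product of factors, each involving one entry of $d^*$. Hence the entries, and with them the variables $W(a)$, remain independent given $\theta$. Let $\nu^a_\theta$ be the law of $W(a)$ given $\theta$.

Let $X$ be the transcript of the round, consisting of its internal randomness and the values of $W$ that it reads. Let $X_{<k}$ be the part before the $k$-th new entry $a_k$ is read. The next value has law
$$\int\nu_\theta^{a_k}\,d\mathbb P(\theta|X_{<k})\ \text{ under }\mathbb P,\qquad\int\nu_\theta^{a_k}\,d\mathbb P(\theta)\ \text{ under }\hat{\mathbb P}.$$
The chain rule and data processing give
$$\mathrm{KL}(\mathbb P_X\|\hat{\mathbb P}_X)\le\sum_{k\le Q}\mathbb E\,\mathrm{KL}\big(\mathbb P(\theta|X_{<k})\,\|\,\mathbb P(\theta)\big)\le Q\,I(\theta;X)\le QI .$$
The divergence dominates the squared Hellinger distance, so $(\sqrt{\hat\alpha}-\sqrt\alpha)^2\le QI$. Therefore $\hat\alpha\le2\alpha+2QI$. □

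*Proof of Theorem 1.* We bound the number of rounds, then the error, and then the number of episodes.

**Rounds.** There are at most $S$ epochs, and hence at most $S^2$ acceptances. By the chain rule and data processing, the expected values of $I$ sum over the rounds to at most $I(\theta;d^*)$. Summing Eq. (4) and taking the infimum over $\theta$ gives
$$\mathbb E[\text{number of rounds}]\le8D(S^2+QC).\tag{7}$$

**Error.** Let $u_s$ be the true mean table of the stage game at $s$, with the current continuation values $V$. In any round, except with probability $\delta$, all of $W$ is within $\eta$ of $u_s$ and every $q^i(b)$ is within $\eta$ of $W^i(b,x)$. By Eqs. (6) and (7), with probability at least $0.99$ this holds in every round. Then every returned pair satisfies
$$|q^i(b)-u_s^i(b,x)|\le2\eta,$$
and $x$ is $12\eta$-well-supported for $u_s$. This proves correctness in part (a).

For part (b), at each known state every action of player $i$ has $u_s$-value at most $V^i(s)+2\eta$. Every action in the support has $u_s$-value at least $V^i(s)-10\eta$. At an unknown state, $V^i(s)\le1$ bounds the remaining reward from above. Backward induction gives
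$$\max_{\tilde\sigma^i}u^i(\tilde\sigma^i,\sigma^{-i}|d^*)\le V^i(s_1)+2H\eta,$$
$$u^i(\sigma|d^*)\ge V^i(s_1)-10H\eta-\Pr\nolimits_\sigma(\text{an unknown state is visited}).$$

By Hoeffding's inequality, with probability at least $0.99$ all frequencies in step 3 of Algorithm 2 are accurate to within $p$. Then every stored strategy reaches its state with probability at least $p$. At termination, every unknown state is visited with probability at most $3p$. Hence
$$expl(\sigma|d^*)\le N(12H\eta+3pS)=\epsilon .$$

**Episodes.** A round takes at most $QK$ samples. Until a frequency estimate fails, each sample costs at most $1/p$ episodes in expectation. Eq. (7) and Markov's inequality bound the total, except with additional probability $0.02$, by
$$O\big(DQK(S^2+QC)/p+Sp^{-2}\log(2S)\big).$$
In part (a) each sample costs one episode and the second term is absent. Since $1/\eta\le2^R$, the stated bounds follow. □

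## B PROOF FOR THEOREM 2

We construct a hard search problem on independent bits. We then turn its solutions into stable points of a labeling, and the stable points into equilibria. Notation in this appendix is local.

### B.1 A hard search problem

Put $r=2m+1$, $J=r^4$ and $w=16r^4$. There are $J$ *blocks* of $2w$ *positions*, and each block has a left and a right half. Number the positions from $0$.

Let $\mathbb F$ be a field of characteristic two and size $q\in(32r^9,64r^9]$, with multiplicative generator $\gamma$. Position $i$ has the *window* $\gamma^{ri},\dots,\gamma^{ri+r-1}$. The windows are disjoint. Let $\mathcal F$ be the set of polynomials of degree at most $Jr$ whose coefficient of $X^{Jr}$ is $0$ or $1$. The *symbol* $f[i]\in\mathbb F^r$ lists the values of $f$ on window $i$.

We use the extractors of Guruswami et al. (2009). For $k\le k'$, there is a polynomial-time map $\mathrm{Ext}(y,t)$ from $k'$-bit strings and $\mathrm{poly}(k')$ seeds to $\lceil k/2\rceil$-bit strings with the following property. If $y$ is uniform on at least $2^k$ strings and $t$ is uniform, the output is within $1/4$ of uniform in total variation. We apply it to symbols, with $k=2m$.

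For each position $i$ and seed $t$, let $G_{i,t}$ be an *array* of $2^m$ independent uniform signs. If $f[i]\ne0$, position $i$ is *lit* for $f$ when
$$\prod_tG_{i,t}\big(\mathrm{Ext}(f[i],t)\big)=1.\tag{8}$$
If $f[i]=0$, it is lit exactly when it is the first position of its block, which lies in the left half. A block is *balanced* if its halves have equally many lit positions. A *solution* is a nonzero $f\in\mathcal F$ with no balanced block.

**Lemma 4.** *An algorithm that reads at most $2^{m-1}$ array cells outputs a solution with probability $o(1)$.*

*Proof.* Call $i$ *exposed* for $f$ if $f[i]=0$ or all cells in Eq. (8) have been read. Given the history, the unexposed positions of $f$ are lit independently with probability $1/2$. A nonzero $f$ starts with at most $J$ exposed positions, and each read exposes at most one more. Call $f$ *ripe* once it has $Jr^2+1$ exposed positions.

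Up to and including that moment, at least $J/2$ blocks have $k\le2r^2$ exposed positions. After complementing the right half, a block is balanced when it has exactly $w$ ones. By Bayes' rule, each such block is balanced with conditional probability at least
$$4^{-w}\binom{2w}{w}\Big(1-\frac kw\Big)^k\ge\frac1{2\sqrt w}\cdot\frac34=\frac3{32r^2}.$$
So $f$ is a solution with conditional probability at most $p_0=\exp(-3r^2/64)$.

We next show that at most $q^r$ polynomials ever ripen. The addresses read, over all arrays, cover at most half of the $2^m$ addresses. By the extractor property, fewer than $2^{r-1}$ symbols have all their addresses among them. Multilinear polynomials in $r$ variables form a space of dimension $2^r$. So a nonzero multilinear $\Phi$ vanishes on these symbols and on $0$.

If $f$ is ripe, then $\Phi(f(X),f(\gamma X),\dots,f(\gamma^{r-1}X))$ has degree at most $Jr^2$ and more than $Jr^2$ roots. It is therefore zero. Take $\beta$ in an extension field with $\beta^{q-1}=\gamma$. Then $\beta^{q^j}=\gamma^j\beta$. Thus $\beta$ has degree $q-1>Jr$ over $\mathbb F$, so $f\mapsto f(\beta)$ is injective on $\mathcal F$. Also $f(\gamma^j\beta)=f(\beta)^{q^j}$. Hence $f(\beta)$ is a root of $\Phi(Y,Y^q,\dots,Y^{q^{r-1}})$, a nonzero polynomial of degree below $q^r$. This proves the count.

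Apply the bound $p_0$ to each polynomial at the moment it ripens, and to the output if it is not ripe. The success probability is at most $(q^r+1)p_0=o(1)$. □

### B.2 From solutions to stable points

A *formal vertex* is a pair $(f,s)$, where $f\in\mathcal F$ and $s$ selects one position in each block. It is a *vertex* if all selected positions are lit. Its *parity* is the coefficient of $X^{Jr}$ plus the number of selected positions in right halves, modulo two. Two matchings join vertices of opposite parity.

- The matching $\mu_+$ sends $(f,s)$ to $(f+g_s,s)$. Here $g_s$ is the monic polynomial of degree $Jr$ that vanishes on the selected windows. The selected symbols do not change, so every vertex is matched.
- The matching $\mu_-$ is defined when $f$ has a balanced block. In the first such block, pair the $k$-th lit position of the left half with the $k$-th lit position of the right half, for every $k$. Move the selection to its partner.

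There is exactly one vertex $v_0$ with $f=0$. It is even and has no $\mu_-$-partner. Every other vertex without a $\mu_-$-partner gives a solution.

Encode formal vertices as sign strings of length $\lambda=\mathrm{poly}(m)$, leaving one string $\bot$ unused. Put $n=2\lambda+2$, and write points of $[-1,1]^n$ as $x=(y,y',\phi,\psi)$, with two registers $y,y'$ of length $\lambda$. Distances are in the sup norm. Consider the following faces:

- $\{y=v,\ \phi=-1\}$, for each even vertex $v$;
- $\{y'=v',\ \phi=1\}$, for each odd vertex $v'$;
- $\{y=v,\ y'=v',\ \psi=\tau\}$, for each $\mu_\tau$-edge with even end $v$ and odd end $v'$.

Let $\rho(x)$ be the distance from $x$ to their union. The *master* register is $y$ if $\phi\le0$, and $y'$ otherwise. If $\rho(x)<1$, the master rounds to a vertex $v$. The *target* then assigns $v$ to the master and $\mu_{\mathrm{sgn}\psi}(v)$ to the other register, using $\bot$ if this partner is undefined.

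Let $T_\kappa=(\mathrm{sgn}(\phi+\kappa\psi),\mathrm{sgn}(\psi-\kappa\phi))$, with a fixed convention at zero. Define a label $L(x)\in\{\pm1\}^n$ as follows.

| $\rho(x)$ | $(L_y,L_{y'})$ | $(L_\phi,L_\psi)$ |
|---|---|---|
| $[0,0.1)$ | target | $T_2$ |
| $[0.1,0.2)$ | target | $T_0$ |
| $[0.2,0.3)$ | target | $T_{-2}$ |
| $[0.3,0.4)$ | $(v_0,\bot)$ | $T_{-2}$ |
| $\ge0.4$ | $(v_0,\bot)$ | $(-1,-1)$ |

As one exception, set $L_\phi=-1$ on
$$O=\{\|y-v_0\|\le\tfrac12,\ \phi\le-\tfrac12,\ \psi\le0\}.$$
Let $\mathcal N$ be the $0.01$-neighborhood of $x$ in the cube. Call $x$ *stable* if, whenever a label coordinate $L_k$ is constant on $\mathcal N$, the coordinate $x_k$ equals that constant.

**Lemma 5.** *At a stable point, the master register rounds to a vertex whose polynomial is a solution.*

*Proof.* **Case 1: $\mathcal N$ meets $O$.** On $\mathcal N$ we have $\|y-v_0\|\le0.52$, $\phi\le-0.48$ and $\psi\le0.02$. Points of $\mathcal N$ with $\psi>0$ have $L_\phi=-1$ in every row of the table. Points outside $O$ with $\psi\le0$ have $\rho>1/2$, because $v_0$ has no $\mu_-$-edge. So $L_\phi=-1$ throughout $\mathcal N$. Also $L_y=v_0$ throughout $\mathcal N$. Stability gives $\phi=-1$ and $\rho(x)=0$. Then $T_2$ applies on $\mathcal N$ and forces $\psi=1$, a contradiction.

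In the remaining cases $\mathcal N$ misses $O$.

**Case 2: $\rho\ge0.4$ somewhere on $\mathcal N$.** Then $\rho\ge0.38$ on $\mathcal N$, so $(y,y')=(v_0,\bot)$ and $\rho(x)=\phi+1\ge0.39$. Hence $L_\phi$ is not identically $-1$, and $\rho<0.4$ somewhere on $\mathcal N$. This gives $\phi<-0.59$. Since $x\notin O$, we have $\psi>0$. Now both of the last two rows give $L_\phi=-1$ on $\mathcal N$, a contradiction.

**Case 3: $\rho<0.4$ on $\mathcal N$.** Then $\max(|\phi|,|\psi|)>0.6$. The rules $T_\kappa$ commute with quarter turns of the $(\phi,\psi)$-plane, and a reflection changes the sign of $\kappa$. We use these symmetries when reasoning about $(\phi,\psi)$ alone.

Suppose that a single rule $T_\kappa$ with $\kappa=\pm2$ applies on all of $\mathcal N$. One of its two linear forms has magnitude above $0.9$ at $x$, so by stability and symmetry we may assume $\phi=1$. The second form then forces $\psi=-\kappa/2$, and the first forces $\phi=-1$. This is impossible.

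So $T_0$ applies somewhere on $\mathcal N$. Hence $0.09\le\rho(x)\le0.21$, and the registers are labeled by the target on all of $\mathcal N$. By symmetry, assume that only $T_0$ and $T_2$ occur and that $\phi>0.6$. If $\psi\ge-0.1$, both rules force $\phi=1$. Otherwise both force $\psi=-1$. In the original coordinates, $|\phi|=1$ or $|\psi|=1$.

If $|\phi|=1$, stability makes the master equal to its vertex, so $\rho(x)=0$. Therefore $\psi=\tau\in\{\pm1\}$. If the nearest face is an edge face, the target equals that edge on all of $\mathcal N$, and again $\rho(x)=0$. So the nearest face belongs to a vertex $v$, and the target is constant on $\mathcal N$. If $\mu_\tau(v)$ existed, $x$ would lie on an edge face. Thus $\tau=-1$ and $v$ has no $\mu_-$-partner. Finally, $v\ne v_0$ because $x\notin O$. □

The next lemma shows that nearby points need only one cell of each array. Let $f_x$ be the polynomial in the rounded master register, or $0$ if that string is malformed.

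**Lemma 6.** *There is a set of positions $\mathcal I(x)$, computable from $x$ in polynomial time, with two properties.*

*(i) $L(x)$ is computable in polynomial time from $x$ and the knowledge of which positions in $\mathcal I(x)$ are lit for $f_x$.*

*(ii) If $i\in\mathcal I(x)$ and $\|x'-x\|\le0.01$, then $f_{x'}[i]=f_x[i]$.*

*Proof.* Define formal faces without reference to the arrays. A formal $+$ edge joins $(f,s)$ and $(f+g_s,s)$. A formal $-$ edge joins any two formal vertices with opposite parity and the same polynomial.

If $x$ is within $0.4$ of a formal vertex face or a formal $-$ edge face, let $\mathcal I(x)$ contain all positions. In this case $f_{x'}=f_x$. Otherwise, if $x$ is within $0.4$ of a formal $+$ edge face, let $\mathcal I(x)$ be its selected positions. The two ends of the edge have equal symbols there. In all other cases let $\mathcal I(x)$ be empty. This gives (ii).

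Every face within $0.4$ of $x$ contains the rounding of $x$. It is therefore the face of the master vertex or of one edge at that vertex. The positions in $\mathcal I(x)$ determine whether these faces are present, and they determine the target when $\rho(x)<0.3$. This gives (i). □

### B.3 The card game

Actions are sign vectors. A *wire* $e$ is one coordinate of the action at one card, and $z_e$ is its mean under the strategy profile.

We can give a wire any affine *incentive* $\Lambda_e$ in the wires of other players, with coefficients in $[-1,1]$. For each term of $\Lambda_e$, create a deal that hands out the cards involved, and arbitrary cards to the remaining players. The deal pays the owner of $e$ that term times the sign played on $e$. Everyone else receives zero. With $B$ deals in total, the wire contributes $z_e\Lambda_e/B$ to the expected reward of its owner.

Put $M=8n$, $\Delta=1/(2000M)$, $\zeta=1/(2000m)$ and $\epsilon_0=2\Delta\zeta/B$. Suppose that no player gains more than $\epsilon_0$ by changing its play at one card. Then any wire with $|\Lambda_e|\ge\Delta$ equals $\mathrm{sgn}\,\Lambda_e$ with probability at least $1-\zeta$. We say that the wire *carries* this sign.

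The game has the following wires. Each has its own card, except for the address wires.

**State wires.** Player 2 owns $n$ wires, whose means form a point $x\in[-1,1]^n$. Their incentives are specified at the end.

**Comparators.** For every coordinate $k$ and every threshold $2\Delta j\in[-1,1]$, with $j$ an integer, player 1 owns a wire with incentive $x_k-2\Delta j$. Divide the thresholds into $M$ *copies* according to $j$ modulo $M$. A copy is *good* if all coordinates of $x$ are at least $\Delta$ away from its thresholds. Each coordinate spoils at most one copy, so at least $7/8$ of the copies are good. The comparators of a good copy determine a grid point $\tilde x$ within $0.001$ of $x$.

**Gates.** Player 1 owns NAND gates with incentive $1-z_1-z_2$, where $+1$ means true. Their inputs pass through relay wires of player 2, whose incentive is the wire being relayed. A gate carries the correct output if both inputs carry signs. It also does so if one input carries false, whatever the other input does.

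**Address wires.** For each array $G_{i,t}$, players $2,\dots,N$ each have one card with $\ell$ wires. Together these form an $m$-bit address. Each copy has a circuit that computes $\mathrm{Ext}(f_{\tilde x}[i],t)$. The incentive of an address wire is the average, over the copies, of the corresponding output bit. If all good copies agree on that bit, the incentive has magnitude above $1/2$ and the wire carries the bit.

**Readers.** For each array, player 1 has one reader wire. A single deal hands out the reader card and the address cards of that array. If the reader plays $+1$, player 1 receives the array cell at the address played. All other rewards in this deal are zero. If the address wires carry an address, it is played with probability at least $1-m\zeta$. The reader's incentive is then of magnitude above $0.49$, so it carries that cell.

Each copy now has a circuit that computes $L(\tilde x)$ by Lemma 6(i). The circuit first masks the readers of positions outside $\mathcal I(\tilde x)$ with AND gates. The incentive of state wire $k$ is the average, over the copies, of the $k$-th output bit.

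The game has $\mathrm{poly}(m)$ cards and deals, and $1/\epsilon_0=\mathrm{poly}(m)$. Every array cell appears at exactly one terminal history, and all other rewards are known constants. So the prior is independent, and an episode reveals at most one cell.

Consider a good copy and a position $i\in\mathcal I(\tilde x)$. By Lemma 6(ii), all good copies compute the same addresses for the arrays of position $i$. Their readers therefore carry the required cells, and every good copy computes $L(\tilde x)$ correctly.

Obtain $x^\circ$ from $x$ by moving each coordinate that is within $0.001$ of $\pm1$ to that endpoint. The grid points of all good copies lie within $0.01$ of $x^\circ$. If $L_k$ is constant on this neighborhood, state wire $k$ carries that constant, and so $x^\circ_k$ equals it. Hence $x^\circ$ is stable.

By Lemma 5, the strategy profile yields a solution without any further access to the arrays. Lemma 4, with $2^{m-1}=A^{N-1}/2$, completes the proof. □

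## C PROOF FOR THEOREM 3

Take the card game of Appendix B with $A=2^\ell$ and $N_0=\lceil\ell/\log_2\ell\rceil$ players. Let it have $K_0$ cards and $B$ deals. Put $\pi=c\,\epsilon_0/K_0$ for a small absolute constant $c$, and put $\epsilon=\pi^{N_0+3}/A$.

We build a one-stage game in which each player is either active or inactive. There is a *worker* $(k,b)$ for every card $k$ and action $b$, and a *controller* for every card. An inactive player receives zero.

- An active controller of $k$ receives $(\text{number of active workers of }k-\pi)/A$.
- An active worker $(k,b)$ receives $\pi-\mathbf 1\{\text{the controller of }k\text{ is active}\}$, plus a bonus.

A terminal history of the card game specifies $N_0$ workers, through its cards and actions. When exactly these workers are active and everyone else is inactive, that history adds to each of their bonuses $\pi/(4B)$ times the reward of the corresponding card-game player. Each bonus has magnitude at most $\pi/4$. Every array cell appears at exactly one profile, and each profile involves at most one cell. So the prior is independent.

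Consider a profile with exploitability at most $\epsilon$. Let $z_{kb}$ and $y_k$ be the activation probabilities of the workers and controllers, and let $z_k=\sum_bz_{kb}$.

If $y_k>2\pi$, each worker of $k$ loses at least $\pi/2$ by being active. Then $z_k\le2A\epsilon/\pi\le\pi/2$, and the controller has regret above $\pi^2/A>\epsilon$. If $y_k<\pi/2$, each worker gains at least $\pi/4$ by being active. Then $z_k\ge1/2$, and the controller has regret at least $1/(8A)>\epsilon$. So $y_k\in[\pi/2,2\pi]$. The controller thus plays both actions with probability at least $\pi/2$, which gives
$$|z_k-\pi|\le2A\epsilon/\pi\le\pi^2 .$$

Define $\sigma(b|k)=z_{kb}/z_k$. Let $v_k(b)$ be the contribution of card $k$ to its owner's expected reward in the card game, when the owner plays $b$ there and the others follow $\sigma$. The expected number of active players is at most $4K_0\pi$. The expected reward of worker $(k,b)$ for being active is therefore
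$$g_{kb}=\pi-y_k+\tfrac14\pi^{N_0}\big(v_k(b)\pm O(K_0\pi)\big).$$
The regret bounds of the workers give $g_{kb}\le2\epsilon$ and $\sum_b\sigma(b|k)g_{kb}\ge-2A\epsilon/\pi$. Subtracting, we obtain
$$\max_bv_k(b)-\sum_b\sigma(b|k)v_k(b)\le\frac{16A\epsilon}{\pi^{N_0+1}}+O(K_0\pi)\le\epsilon_0$$
when $c$ is small enough. By Appendix B, such a profile is found within $A^{N_0-1}/2$ episodes only with probability $o(1)$.

Finally, $K_0$ and $1/\pi$ are polynomial in $\ell$. The number $N$ of binary players satisfies $A\le N\le K_0(A+1)$. Hence $\epsilon=N^{-O(1)}$ and $A^{N_0-1}/2=N^{\Omega(\log N/\log\log N)}$. □
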